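# A canonical value for bounded Borel games on compact metric spaces.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every zero-sum game with compact metric action sets and a bounded Borel payoff has a canonical value: there is exactly one number near which the values of its continuous approximations can be stabilized by averaging. This number is the usual value when that exists, and it is $5/13$ for the game of Sion and Wolfe. The proof rests on a minmax theorem that exchanges infinitely many suprema and infima, for bounded Borel mappings on compact convex subsets of the Hilbert cube that satisfy Jensen's inequalities. For bounded payoffs of the first Baire class, stabilization also holds for every Lipschitz functional, and for the approximate equilibria of games with finitely many players.

## Introduction

A zero-sum game with compact action sets has a value in mixed strategies when its payoff is continuous or suitably semicontinuous (see Glicksberg [5], Fan [3] and Mertens [12]). Perchet and Vigeral [14] showed that a bounded concave-convex payoff needs no semicontinuity if one strategy set is bounded and finite dimensional. In infinite dimension this fails even for mixed extensions of Borel games on the square, by their first example or that of Sion and Wolfe [19]. Other work either describes classes of games that keep a value [7, 8], or enlarges the model with sharing rules [18] or finitely additive strategies [10]. The enlarged models may assign several payoffs to one zero-sum game [10, Section 4.3].

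We show that every bounded Borel game on compact metric spaces nevertheless determines a single number, through the ordinary values of continuous games.

For a compact metric space $K$, let $\Delta(K)$ be the set of Borel probabilities on $K$, with the weak topology. Payoffs are extended to mixed strategies by integration, and $\operatorname{val}(h)$ is the value of a continuous game $h$. We write $|\cdot|$ for the $\ell^1$ norm on $\mathbb R^d$. An *approximation* of a bounded Borel mapping $g:K\to\mathbb R^d$ is a convex set $\mathcal C\subset C(K,\mathbb R^d)$ such that

$$\inf_{h\in\mathcal C}\int|h-g|\,d\mu=0\qquad\text{for every }\mu\in\Delta(K).$$

The whole space $C(K,\mathbb R^d)$ is an approximation. So is the convex hull of any bounded sequence of continuous mappings converging pointwise to $g$.

**Theorem 1.** *Let $g:S\times T\to\mathbb R$ be the payoff of a zero-sum game. Assume that*

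- *$S$ and $T$ are nonempty compact metric spaces,*
- *$g$ is bounded and Borel.*

*Then there is a unique number $v(g)$ with the following property: for every $\varepsilon>0$, every approximation of $g$ contains an approximation $\mathcal C'$ such that*

$$|\operatorname{val}(h)-v(g)|\le\varepsilon\qquad\text{for all }h\in\mathcal C'.$$

*Moreover, $v(g)$ lies between the maxmin and the minmax of $g$ in mixed strategies.*

**Remark 2.** *In particular, with $\mathcal C$ ranging over the approximations of $g$,*

$$v(g)=\sup_{\mathcal C}\inf_{h\in\mathcal C}\operatorname{val}(h)=\inf_{\mathcal C}\sup_{h\in\mathcal C}\operatorname{val}(h).$$

The theorem of [14] exchanges an infimum with a supremum over finitely many coordinates. We obtain Theorem 1 by making infinitely many such exchanges at once.

Let $X$ and $Y$ be compact convex subsets of $[0,1]^{\mathbb N}$. An *order* is a way of merging the lists $x_1,x_2,\dots$ and $y_1,y_2,\dots$ into one sequence. It defines a game with perfect information, in which the players announce their coordinates in that order. A player's announcements must always form the beginning of a point of his set. By compactness a play defines a pair $(x,y)\in X\times Y$, and Player 1 receives $f(x,y)$.

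**Theorem 3.** *Let $X,Y\subset[0,1]^{\mathbb N}$ be nonempty convex sets and let $f:X\times Y\to\mathbb R$. Assume that*

- *$X$ and $Y$ are compact,*
- *$f$ is bounded and Borel,*
- *$f$ satisfies Jensen's inequalities: for all $x\in X$, $y\in Y$, $P\in\Delta(X)$ and $Q\in\Delta(Y)$,*

$$f\Big(\int x'\,dP(x'),y\Big)\ge\int f(x',y)\,dP(x'),\qquad f\Big(x,\int y'\,dQ(y')\Big)\le\int f(x,y')\,dQ(y').$$

*Then the games defined by all orders have the same value $v(f)$ in pure strategies, and*

$$v(f)=\sup_{\sigma\in C(Y,X)}\inf_{y\in Y}f(\sigma(y),y)=\inf_{\tau\in C(X,Y)}\sup_{x\in X}f(x,\tau(x)).\tag{1}$$

The mappings $\sigma$ and $\tau$ are the continuous decision rules that Aubin [2, Chapter 8] studies for semicontinuous payoffs.

**Remark 4.** *Suppose that $x_n$ and $y_n$ are chosen simultaneously, and are observed after finite delays fixed in advance. Each player can use a strategy from an order that is sufficiently unfavorable to him. So this game has the value $v(f)$ in pure strategies, whatever the delays. In the games with delayed monitoring of Shmaya [17], by contrast, the value generally depends on the delays.*

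For mappings of the first Baire class, that is, pointwise limits of sequences of continuous mappings, a different argument extends Theorem 1 to all Lipschitz functionals.

**Theorem 5.** *Let $K$ be a compact metric space, let $g:K\to\mathbb R^d$ be bounded and of the first Baire class, and let $\Phi:C(K,\mathbb R^d)\to\mathbb R$ be Lipschitz for the uniform norm. There is a unique number $\widehat\Phi(g)$ such that, for every $\varepsilon>0$, every approximation of $g$ contains an approximation on which $|\Phi-\widehat\Phi(g)|\le\varepsilon$.*

In a game with $d$ players, an *outcome* is a pair made of a mixed profile and a payoff vector. We metrize outcomes by adding a metric for the weak topology on profiles to the $\ell^1$ distance on payoffs. Let $E_\varepsilon(h)$ be the set of outcomes $(x,h(x))$ such that $x$ is an $\varepsilon$-equilibrium of $h$.

**Corollary 6.** *Let $g$ be a game with finitely many players, compact metric action sets, and bounded payoffs of the first Baire class. There is a unique nonempty compact set $E(g)$ of outcomes with the following property. For every $\eta>0$ and every sufficiently small $\varepsilon>0$, every approximation of $g$ contains an approximation on which $E_\varepsilon(h)$ is within Hausdorff distance $\eta$ of $E(g)$.*

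## Proof of Theorem 3

We first round each point of $X$ at random, with countably many possibilities for each coordinate, and with a law that depends continuously on the point. This combines the shrinking of the strategy set used in [14] with Milyutin's construction of averaging operators (see [13]). Rounding announced strategies in a determinacy argument also appears in [17]. We write $a|n$ for the first $n$ coordinates of $a$.

**Lemma 7.** *Let $\varepsilon\in(0,1)$. There are a Borel set $A\subset X$ and probabilities $(P_x)_{x\in X}$ on $A$ such that*

- *each set $A_n=\{a|n:a\in A\}$ is countable,*
- *for each $b\in A_n$, the mapping $p_b(x)=P_x(a|n=b)$ is continuous,*
- *$P_x$-almost every $a$ belongs to $(1-\varepsilon)x+\varepsilon X$.*

*Proof.* Let $X_n=\{x|n:x\in X\}$ and let $X_n^\circ$ be its relative interior. Linear mappings commute with relative interiors [16, Theorem 6.6], so $X_{n+1}^\circ$ projects onto $X_n^\circ$. For $b\in X_n$ put

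$$O_b=\Big\{x\in X:\ \frac{b-(1-\varepsilon)\,x|n}{\varepsilon}\in X_n^\circ\Big\},$$

and put $O_\emptyset=X$. The fraction is continuous in $x$ and lies in the affine hull of $X_n$, so $O_b$ is open in $X$.

If $b'\in X_{n+1}$ extends $b$, then $O_{b'}\subset O_b$. Conversely, let $x\in O_b$ and lift the fraction to some $z\in X_{n+1}^\circ$. Then $b'=(1-\varepsilon)\,x|(n+1)+\varepsilon z$ belongs to $X_{n+1}$, extends $b$, and satisfies $x\in O_{b'}$. So the sets $O_{b'}$ form an open cover of the separable metric space $O_b$.

We construct a tree recursively, starting from the empty sequence with $p_\emptyset=1$. At a node $b$, retain countably many extensions $b'$ whose sets $O_{b'}$ are nonempty and cover $O_b$. Take a continuous partition of unity $(\varphi_{b'})$ on $O_b$ subordinate to this cover. Put $p_{b'}=p_b\varphi_{b'}$ on $O_b$, and $p_{b'}=0$ elsewhere.

By induction, each $p_b$ vanishes outside $O_b$ and is continuous on $X$. Indeed, continuity of $p_{b'}$ at points outside $O_b$ follows from $0\le p_{b'}\le p_b$. Also $\sum_{b'}p_{b'}=p_b$.

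Let $A$ be the set of infinite branches of the tree. It is Borel, and it is contained in $X$ because $X$ is closed. Kolmogorov's extension theorem gives a probability $P_x$ on $A$ with marginals $p_b(x)$. For $P_x$-almost every $a$, we have $x\in O_{a|n}$ for all $n$. Since $X$ is closed, $(a-(1-\varepsilon)x)/\varepsilon$ then belongs to $X$. □

*Proof of Theorem 3.* We may assume that $0\le f\le1$. Fix an order.

Martin's theorem [11], in the form [9, Theorem 20.5], states that a win-lose game with perfect information and arbitrary sets of moves is determined if its winning set is Borel for the product of the discrete topologies. This topology is finer than the usual one, and dummy moves make the players alternate. So the theorem applies to each set $\{f>c\}$, and the game has a value $w$ in pure strategies.

Let $c>w$. A strategy of Player 2 guaranteeing $c$ defines a mapping $t:X\to Y$ such that $f(a,t(a))\le c$ for every $a\in X$. The coordinate $t(a)_k$ depends only on $a|n_k$, for an integer $n_k$ given by the order. We write it $t_k(a|n_k)$.

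Apply Lemma 7. The restriction of $t$ to $A$ is Borel, since each $A_n$ is countable. We can thus define

$$\tau(x)=\int_A t(a)\,dP_x(a)\in Y,\qquad\text{that is,}\qquad\tau(x)_k=\sum_{b\in A_{n_k}}p_b(x)\,t_k(b).$$

By Dini's theorem, the series $\sum_{b\in A_n}p_b=1$ converges uniformly. Hence $\tau$ is continuous.

If $a=(1-\varepsilon)x+\varepsilon z$ with $z\in X$, concavity and $f\ge0$ give

$$(1-\varepsilon)f(x,t(a))\le f(a,t(a))\le c.$$

Jensen's inequality in the second variable then yields $f(x,\tau(x))\le c/(1-\varepsilon)$ for every $x$. Let $\varepsilon\to0$ and $c\to w$, and apply the same argument to Player 1 and $1-f$. We get

$$\inf_\tau\sup_x f(x,\tau(x))\le w\le\sup_\sigma\inf_y f(\sigma(y),y).\tag{2}$$

Now let $\sigma$ and $\tau$ be any continuous rules. By the Schauder–Tychonoff theorem, $\sigma\circ\tau$ has a fixed point $x^*$. With $y^*=\tau(x^*)$,

$$\inf_y f(\sigma(y),y)\le f(x^*,y^*)\le\sup_x f(x,\tau(x)).$$

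So both inequalities in (2) are equalities. The outer terms of (2) do not depend on the order. □

## Proof of Theorem 1

The next lemma is a form of Mazur's theorem. It turns approximation in every $L^1(\mu)$ into inequalities that hold uniformly on a compact family of measures.

**Lemma 8.** *Let $\mathcal C$ be an approximation of $g:K\to\mathbb R^d$, and let $z\mapsto\rho_z$ be a continuous mapping from a compact metric space $Z$ to $\Delta(K)$. Let $L_h(z)$ be continuous in $z\in Z$ and convex in $h\in\mathcal C$, with*

$$L_h(z)\le\int|h-g|\,d\rho_z.$$

*Then $\{h\in\mathcal C:\max_Z L_h\le\varepsilon\}$ is an approximation of $g$ for every $\varepsilon>0$.*

*Proof.* This set is convex. Fix $\mu\in\Delta(K)$, and add to $Z$ an isolated point $*$ with $\rho_*=\mu$ and $L_h(*)=\int|h-g|\,d\mu$. For $P\in\Delta(Z)$, let $\rho_P=\int\rho_z\,dP(z)$. Then

$$\inf_{h\in\mathcal C}\int L_h\,dP\le\inf_{h\in\mathcal C}\int|h-g|\,d\rho_P=0.$$

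The integral $\int L_h\,dP$ is convex in $h$, and is affine and continuous in $P$ on the compact set $\Delta(Z)$. Fan's minmax theorem [3, Theorem 2] therefore gives $\inf_h\max_Z L_h\le0$. So some $h\in\mathcal C$ satisfies $L_h\le\varepsilon$ and makes $\int|h-g|\,d\mu$ as small as we wish. □

*Proof of Theorem 1.* Integration against a dense sequence in $C(S,[0,1])$ identifies $X=\Delta(S)$ with a compact convex subset of $[0,1]^{\mathbb N}$. The same holds for $Y=\Delta(T)$.

The mixed extension of $g$ is Borel and satisfies Jensen's inequalities with equality. Indeed, these properties hold for continuous payoffs and are preserved by bounded pointwise limits. Let $v=v(g)$ be given by Theorem 3. Taking constant rules in (1) shows that $v$ lies between the maxmin and the minmax. In particular, $v(h)=\operatorname{val}(h)$ for continuous $h$.

Let $\mathcal C$ be an approximation of $g$ and let $\varepsilon>0$. Choose continuous rules such that $g(\sigma(y),y)\ge v-\varepsilon$ and $g(x,\tau(x))\le v+\varepsilon$ for all $x$ and $y$. Apply Lemma 8 to the disjoint union $Z$ of $Y$ and $X$, with

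$$\rho_y=\sigma(y)\otimes y,\qquad L_h(y)=v-\varepsilon-h(\sigma(y),y),$$

$$\rho_x=x\otimes\tau(x),\qquad L_h(x)=h(x,\tau(x))-v-\varepsilon.$$

We obtain an approximation $\mathcal C'\subset\mathcal C$ whose members all satisfy

$$\inf_y h(\sigma(y),y)\ge v-2\varepsilon,\qquad\sup_x h(x,\tau(x))\le v+2\varepsilon.$$

Equation (1), applied to $h$, gives $|\operatorname{val}(h)-v|\le2\varepsilon$ on $\mathcal C'$.

If another number $v'$ has the property in the theorem, applying that property to $\mathcal C'$ gives $|v-v'|\le3\varepsilon$. Hence $v'=v$. □

## Proofs of Theorem 5 and Corollary 6

Call a nonempty family $\mathcal G$ of finite subsets of $\mathbb N$ *compact* if it is closed under taking subsets and no infinite set has all its finite subsets in $\mathcal G$.

A *weighting* assigns to every infinite set $L=\{n_1<n_2<\cdots\}$ finitely many positive weights $\lambda_1,\dots,\lambda_r$ with sum $1$, where $\lambda_i$ depends only on $n_1,\dots,n_i$. Every infinite set that begins with $n_1,\dots,n_r$ thus has the same weights as $L$, and the same length $r=r(L)$.

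The following version of Pták's lemma [15] uses the method of repeated averages [1].

**Lemma 9.** *For every compact family $\mathcal G$ and every $\delta>0$, there is a weighting such that $\sum_{i\le r,\ n_i\in G}\lambda_i\le\delta$ for all $L$ and all $G\in\mathcal G$.*

*Proof.* Ordered by end-extension, $\mathcal G$ is a well-founded tree. We argue by induction on its rank. The case $\mathcal G=\{\emptyset\}$ is trivial.

Otherwise, let $\mathcal G_m$ consist of $\emptyset$ and of the sets $G$ such that $\{n\}\cup G\in\mathcal G$ for some $n\le m$ with $n<\min G$. This family is compact. Its rank is smaller than that of $\mathcal G$, since it is a finite union of trees of smaller rank.

Choose an integer $k\ge2/\delta$. We put weight on $k$ consecutive blocks of $L$, each of total weight $1/k$. The first block is $\{n_1\}$. If a block ends at the element $m$, the next one is obtained by applying to $L\cap(m,\infty)$ a weighting for $(\mathcal G_m,\delta/2)$, and dividing by $k$.

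Let $G\in\mathcal G$. The first block that meets $G$ contributes at most $1/k$. The intersection of $G$ with any later block belongs to the family $\mathcal G_m$ used for that block, so it contributes at most $\delta/(2k)$. The total is at most $\delta$. □

The use of Ramsey theory to stabilize a Lipschitz function is in the spirit of Gowers [6].

*Proof of Theorem 5.* After scaling and truncating, we may assume that $g$ is the pointwise limit of continuous mappings $g_n$ with $|g_n|\le1$. Let $\ell$ be a Lipschitz constant of $\Phi$, and fix $\delta>0$. We first construct one approximation on which $\Phi$ is nearly constant.

Let $\omega_z(m,m')$ be the diameter of $\{g_n(z):m\le n\le m'\}$. Let $\mathcal G$ be the family of sets $\{m_1<\dots<m_k\}$, $k\ge0$, for which some $z\in K$ satisfies $\omega_z(m_j,m_{j+1})\ge\delta$ for all $j<k$. It is closed under subsets. If an infinite set had all its finite subsets in $\mathcal G$, compactness of $K$ would give a point where $(g_n)$ diverges. So $\mathcal G$ is compact.

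Take a weighting for $(\mathcal G,\delta)$ and put

$$h_L=\sum_{i\le r(L)}\lambda_i\,g_{n_i}.$$

The mapping $L\mapsto\Phi(h_L)$ is bounded and locally constant. The Galvin–Prikry theorem [4] states that, for every finite Borel partition of the infinite subsets of $\mathbb N$, some infinite set has all its infinite subsets in one piece. Hence there are an infinite set $M$ and a number $c_\delta$ such that

$$|\Phi(h_L)-c_\delta|\le\delta\qquad\text{for every infinite }L\subset M.\tag{3}$$

Let $\mathcal H$ be the family of all subsets of the sets $u(L)=\{n_1,\dots,n_{r(L)+1}\}$. It is compact. Otherwise there would be an infinite set $B$ and sets $u(L_k)$ containing the first $k$ elements of $B$. A subsequence of these sets would converge in $\{0,1\}^{\mathbb N}$ to an infinite set $L$. Along it, $L_k$ would eventually begin with $u(L)$. Then $u(L_k)=u(L)$, which is impossible for large $k$.

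Let $\mathcal D_\delta$ be the set of mappings $\sum_n\nu(n)g_n$, where $\nu$ is a finitely supported probability on $M$ with $\nu(H)\le\delta$ for all $H\in\mathcal H$. This set is convex. By Lemma 9, such probabilities exist on every tail of $M$. Dominated convergence then shows that $\mathcal D_\delta$ is an approximation of $g$.

We claim that each $h=\sum_n\nu(n)g_n$ in $\mathcal D_\delta$ is within $5\delta$ of some $h_L$ with $L\subset M$. Let $N$ be the largest point of the support of $\nu$, and let $n_1=\min M$. Once $n_1,\dots,n_i$ are chosen, $\lambda_i$ is known. Let $n_{i+1}$ be the least $n\in M$ with $n>n_i$ such that

$$\nu\big((n_i,n]\big)\ge\lambda_i\quad\text{or}\quad n\ge N.$$

The weights reach the sum $1$ at some finite step $r$. Complete $n_1,\dots,n_{r+1}$ to an infinite set $L\subset M$, and let $I_i=(n_i,n_{i+1})$. Minimality of $n_{i+1}$ gives $\nu(I_i)\le\lambda_i$. Moreover,

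$$\sum_{i\le r}\nu(I_i)\ge1-\nu(u(L))\ge1-\delta.\tag{4}$$

Indeed, if $n_{r+1}\ge N$, the sets $I_i$ and $u(L)$ cover the support of $\nu$. If $n_{r+1}<N$, we sum the inequalities $\nu(I_i)+\nu(n_{i+1})\ge\lambda_i$.

Write

$$h-h_L=\sum_{i\le r}\sum_{n\in I_i}\nu(n)(g_n-g_{n_i})+\sum_{n\notin\bigcup_i I_i}\nu(n)g_n-\sum_{i\le r}\big(\lambda_i-\nu(I_i)\big)g_{n_i}.$$

By (4), each of the last two sums has norm at most $\delta$. At a point $z$, the first sum has norm at most $\sum_i\lambda_i\,\omega_z(n_i,n_{i+1})$. The set of those $n_i$, $i\le r$, for which $\omega_z(n_i,n_{i+1})\ge\delta$ belongs to $\mathcal G$, so its weight is at most $\delta$. Since $\omega_z\le2$, the first sum has norm at most $3\delta$. This proves the claim, and (3) gives

$$|\Phi-c_\delta|\le(1+5\ell)\delta\qquad\text{on }\mathcal D_\delta.$$

Now let $\mathcal C$ be any approximation of $g$. Then $\mathcal C\times\mathcal D_\delta$ is an approximation of $(g,g)$. Apply Lemma 8 to it, with $Z=K$, with $\rho_z$ the Dirac mass at $z$, and with $L_{(h,h')}(z)=|h(z)-h'(z)|$. Projecting on the first factor gives an approximation $\mathcal C'\subset\mathcal C$ whose members are all within $\delta$ of $\mathcal D_\delta$. Hence

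$$|\Phi-c_\delta|\le(1+6\ell)\delta\qquad\text{on }\mathcal C'.$$

Taking $\mathcal C=\mathcal D_{\delta'}$ shows that $|c_\delta-c_{\delta'}|\le(1+6\ell)(\delta+\delta')$. So $c_\delta$ has a limit $\widehat\Phi(g)$ as $\delta\to0$, and this limit has the required property. Uniqueness follows as in Theorem 1. □

*Proof of Corollary 6.* Let $R=\sup|g|$. By Lemma 8, with Dirac masses and $L_h(z)=|h(z)|-R$, we may work with approximations on which $|h|\le R+1$. Let $\Omega$ be the compact set of outcomes whose payoff has norm at most $R+1$.

Let $\gamma(h,x)\ge0$ be the largest gain from a unilateral deviation at $x$ in the game $h$. For $o\in\Omega$, put

$$\Phi_o(h)=\min_x\big[\gamma(h,x)+\operatorname{dist}\big(o,(x,h(x))\big)\big].$$

This is Lipschitz in $h$ and $1$-Lipschitz in $o$. Successive applications of Theorem 5 stabilize any finite number of functionals together. It follows that $\psi(o)=\widehat{\Phi_o}(g)$ is nonnegative and $1$-Lipschitz. Using a finite net in $\Omega$, it also follows that for every $\varepsilon>0$, every approximation contains one on which

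$$\sup_{o\in\Omega}|\Phi_o(h)-\psi(o)|\le\varepsilon.\tag{5}$$

Continuous games have equilibria [5], so $\min_o\Phi_o(h)=0$. By (5), the compact set $E(g)=\{\psi=0\}$ is nonempty.

Given $\eta>0$, take any $\varepsilon\le\eta$ so small that $\{\psi\le2\varepsilon\}$ lies within $\eta$ of $E(g)$, and let $h$ satisfy (5). If $o\in E_\varepsilon(h)$, then $\psi(o)\le2\varepsilon$, so $o$ is within $\eta$ of $E(g)$. If $o\in E(g)$, then $\Phi_o(h)\le\varepsilon$, so $o$ is within $\varepsilon$ of $E_\varepsilon(h)$. Uniqueness follows as before. □

## Examples

We first compute $v(g)$ for two games on $[0,1]^2$ that have no value. By (1), it suffices to give two continuous rules that guarantee the same number.

For $y\in\Delta([0,1])$ and $u\le1$, let $Q_y(u)=\min\{t\in[0,1]:y([0,t])\ge u\}$. If $y_k\to y$ and $u_k\to u$, then $Q_{y_k}(u_k)\to Q_y(u)$, except for countably many values of $u$ determined by $y$. This gives the continuity of the rules below.

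**The game of Perchet and Vigeral has $v(g)=1-1/e$.** In the first example of [14], $g(s,t)=1$ if $t=0$ or $0<s\le t$, and $g(s,t)=0$ otherwise. The maxmin is $0$ and the minmax is $1$.

Let $\sigma(y)$ be the law of $Q_y(1-U)$, where $U$ has density $1/u$ on $[1/e,1]$. Put $a=y((0,1])$. Every action earns at least $1-a$ against $y$. If $u<a$, the action $Q_y(1-u)$ is positive and earns at least $1-a+u$. Hence

$$g(\sigma(y),y)\ge1-a+(a-1/e)_+\ge1-1/e.$$

Let $\tau(x)$ play $1$ with probability $1/e$, and play $Q_x(1-u)/2$ with weight $e^{u-1}du$ for $u\in[0,1]$. Put $b=x((0,1])$. Since $1-g(x,t)=1-b+x((t,1])$ for $t>0$,

$$1-g(x,\tau(x))\ge\frac{1-b}{e}+\int_0^b(1-b+u)e^{u-1}\,du=\frac1e.$$

**The game of Sion and Wolfe has $v(g)=5/13$.** Here $g(s,t)=-1$ if $s<t<s+\frac12$, $g(s,t)=0$ if $t\in\{s,s+\frac12\}$, and $g(s,t)=1$ otherwise. The maxmin is $1/3$ and the minmax is $3/7$ [19].

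For $q\in[0,1]$, put

$$R(y,q,u)=\tfrac12-\tfrac q2\big(\tfrac12-Q_y(u)\big)_+\in\big[\tfrac14,\tfrac12\big].$$

If $q>0$ and $u<y([0,\frac12))$, then $Q_y(u)<R<\frac12$, so $y([0,R))\ge u$. If $q=0$ or $u>y([0,\frac12))$, then $R=\frac12$. Also $R\to\frac12$ uniformly as $q\to0$, so the rules below remain continuous where this parameter vanishes.

*Player 1.* Given $y$, put $q=\int(2t-1)_+\,dy$ and $u_0=1-3q/2$. Let $U$ be uniform on $[u_0,1-q]$. The rule $\sigma(y)$ plays $0$, $1$ and $R(y,q,U)$ with probabilities $4/13$, $7/13$ and $2/13$.

Write $a=y([0,\frac12))$, $c=y((\frac12,1))$ and $d=y(\{1\})$. Then $d\le q\le c+d$ and $a\le1-q$. We have

$$g(0,y)\ge-a+c+d,\qquad g(1,y)=1-d,\qquad g(\tfrac12,y)=a-c,$$

and $g(s,y)\ge2y([0,s))+2d-1$ for $0<s<\frac12$.

If $q=0$, then $c=d=0$, and $13\,g(\sigma(y),y)\ge7-2a\ge5$. If $q>0$, the action $R$ earns on average at least $\rho-2c$, where

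$$\rho=\mathbb E\big[(2U+2q-1)\mathbf 1_{U<a}+a\mathbf 1_{U>a}\big].$$

Integration gives $\rho=2a-u_0$ if $a\ge u_0$, and $\rho=a\ge2a-u_0$ otherwise. Therefore

$$13\,g(\sigma(y),y)\ge4(-a+c+d)+7(1-d)+2(2a-u_0-2c)=5+3(q-d)\ge5.$$

*Player 2.* Given $x$, put $p=\int(1-4s)_+\,dx$ and $w=1-\int(2s-1)_+\,dx$. Let $U$ be uniform on $[w-5p/8,w]$. The rule $\tau(x)$ plays $1$ and $R(x,p,U)$ with probabilities $8/13$ and $5/13$.

Now write $a=x([0,\frac12))$ and $c=x((\frac12,1))$. Then $x(\{0\})\le p\le x([0,\frac14))\le a\le w$ and $x(\{1\})\le1-w$. We have

$$g(x,1)=a-c,\qquad g(x,\tfrac12)\le p+1-w-a+c,$$

and $g(x,t)\le1-2x([0,t))$ for $0<t<\frac12$.

If $p=0$, then $13\,g(x,\tau(x))\le3a+5(1-w)\le5$. If $p>0$, then

$$13\,g(x,\tau(x))\le F(a):=8a+5\,\mathbb E\big[(1-2\max(U,p))\mathbf 1_{U<a}+(p+1-w-a)\mathbf 1_{U>a}\big].$$

For fixed $p$ and $w$, the function $F$ is continuous on $[p,w]$. Its derivative there is $3$ below $w-5p/8$ and $0$ above. Hence

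$$F(a)\le F(w)=5+8w-10\,\mathbb E\max(U,p).$$

Put $m=w/p-1\ge0$. If $m\le5/8$, then $\mathbb E\max(U,p)=p(1+4m^2/5)$, so $F(w)=5-2p(1-2m)^2\le5$. If $m>5/8$, then $\mathbb E\max(U,p)=w-5p/16$, so $F(w)=5-2w+25p/8\le5$.

We end with three examples on the assumptions of Theorem 3.

– *The sets cannot be unbounded.* In the second example of [14], each player chooses one coordinate in $[1,\infty)$, and the payoff is bounded, continuous and concave-convex. The two orders give the values $0$ and $1$.

– *Jensen's inequalities cannot be replaced by concavity and convexity.* Let $T=\prod_n\{1,\dots,4^n\}$. Let $S$ be the set of sequences $(s_n)$ in which $s_n\subset\{1,\dots,4^n\}$ has $2^n$ elements. Put $g(s,t)=1$ if $t_n\in s_n$ for all large $n$, and $g(s,t)=0$ otherwise. On $\Delta(S)\times\Delta(T)$, define

$$f(x,y)=1-\sum_{t\in T}y(\{t\})\big(1-g(x,t)\big).$$

This mapping is bounded, Borel and affine in each variable. Use as coordinates the probabilities of cylinders, announced by increasing length.

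Suppose that Player 2 speaks first at each length. Player 1 builds the Dirac mass at $s$, where $s_n$ consists of the $2^n$ most likely values of $t_n$. Every atom $t$ of $y$ then has $g(s,t)=1$, so $f=1$.

Suppose instead that Player 1 speaks first at each length. Player 2 builds the Dirac mass at $t$, choosing $t_n$ with $x(\{s:t_n\in s_n\})\le2^{-n}$. The Borel–Cantelli lemma gives $f=0$.

– *Under the continuum hypothesis, universal measurability does not suffice.* Enumerate the continuous mappings from $[0,1]$ to $\Delta([0,1])$ as $(k_\beta)_{\beta<\omega_1}$. Every probability on $[0,1]$ is carried by a meager Borel set. So we can choose recursively distinct points $p_\alpha$, and meager Borel sets $N_{\beta\gamma}$ carrying $k_\beta(p_\gamma)$, such that $p_\alpha\notin N_{\beta\gamma}$ whenever $\beta,\gamma<\alpha$.

Put $g(s,t)=1$ if $s=p_\alpha$ for an even $\alpha$ and $t\ne p_\gamma$ for all odd $\gamma>\alpha$. Put $g(s,t)=0$ otherwise. Every probability on $[0,1]$ is some $k_\beta(p_0)$, so it is carried by a Borel set containing only countably many of the points $p_\alpha$. Hence $g$ is universally measurable.

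A continuous rule, restricted to Dirac masses, is some $k_\beta$. Used by Player 1, it earns $0$ against $p_\gamma$ for odd $\gamma>\beta$. Used by Player 2, it pays $1$ against $p_\alpha$ for even $\alpha>\beta$. So the second equality in (1) fails.

**Remark 10.** *The number $v(g)$ is defined through the topologies of $S$ and $T$. As the two computations show, it need not be guaranteed by a fixed mixed strategy of either player.*

**Remark 11.** *Theorem 1 treats one functional and all bounded Borel payoffs. Theorem 5 treats all Lipschitz functionals, but only the first Baire class. We do not know whether Theorem 5 holds for every bounded Borel mapping.*
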